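# What Data Forcing Learns: Harmonic Measure as the High-Noise Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-Forcing Distillation (DFD) trains a few-step generator by evaluating the teacher on a real video. Su et al. (2026) support its use at high noise with a model in which two seeds move on a cylinder. They prove that DFD has a locally stable fixed point, which approaches the teacher's two dynamic modes in a high-noise limit. We prove that this fixed point attracts almost every initialization, under any noise schedule. We then determine the outcome for many seeds, on cylinders over spheres of any dimension. At high noise, **every** stable fixed point is close to the **harmonic measure** seen from the mean teacher output, and a slightly perturbed flow comes close to this law from every initialization. In the original geometry, $N$ seeds match a number of moments proportional to $N$, which is the best possible order. For the teacher of Su et al., the limit is a unimodal wrapped Cauchy law with the correct variance, so the recovery of two modes does not survive the addition of seeds. We also replace their low-noise regression estimate by an identity valid at every noise level, and find the optimal constants in that estimate.

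## 1 Introduction

Distribution Matching Distillation (DMD; Yin et al., 2024) turns a diffusion model into a few-step generator, often at a cost in diversity. DFD (Chen et al., 2026) counters this loss by giving the teacher a noised real video as its input. Routed Forcing (Su et al., 2026) uses that query only in selected regions and at high noise.

Su et al. analyze both ends of the noise range. At low noise, DFD is close to regression onto the real video (their Proposition 2). In a model with two seeds on a cylinder, DFD has a locally stable fixed point with distinct seeds (their Proposition 3). In a suitable high-noise limit, these seeds approach the two dynamic modes of the teacher.

However, local stability does not show that training reaches this point. The model also gives the student exactly as many seeds as the teacher has dynamic modes, whereas a generator has far more. It is therefore unclear which distribution high-noise DFD produces.

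We answer both questions. DFD sees the teacher through a single vector $\tau$, and it separates the seeds when the student's output set prevents them from meeting there. On a cylinder, the resulting law is the exit distribution of Brownian motion started at the action part of $\tau$. Our contributions are these:

- **The limit law.** With enough seeds, all stable fixed points are nearly optimal and approach harmonic measure at high noise, in every dimension. A perturbed flow comes close to this law from every initialization (Theorem 1).
- **Global convergence for two seeds.** The fixed point of Su et al. attracts almost every initialization, including an explicit open set (Proposition 3).
- **The exact objective.** We identify what DFD minimizes and characterize when its minimizer collapses, for any compact output set (Proposition 1). We also improve both low-noise bounds of Su et al. by a factor of four, which is optimal (Proposition 2).

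## 2 Related Work

**Diffusion model distillation.** The DMD update is the gradient of a KL divergence between noised distributions (Wang et al., 2023; Luo et al., 2023; Yin et al., 2024). Chen et al. (2026) study the mean and variance of the term that DFD adds to it. Su et al. (2026) observe, in their two-seed calculation, that the teacher term averages to a constant vector, and we start from that observation. Cui et al. (2026) motivate high-noise supervision by KL contraction. *These analyses do not identify the distribution that DFD selects when there are many seeds.*

**Gaussian mixtures and channels.** At low signal-to-noise ratio (SNR), mixture likelihoods reduce to successive moment-matching problems (Katsevich and Bandeira, 2020; Fan et al., 2023). Our expansion uses the same separation of scales. Tyurin (2026) proves global convergence of unconstrained mixture means to a single Gaussian target under the reverse Fisher divergence. The optimality condition in Proposition 1 is the classical one for constrained Gaussian channels (Smith, 1971; Dytso et al., 2018). *Here the target's moments cannot be matched on the output set, and we determine which moments take their place.*

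**Particle equilibria and quadrature.** Second-order conditions on the support are a standard tool for interaction energies (Balagué et al., 2013), as are random perturbations for escaping saddles (Jin et al., 2017). Kane (2015) and Gilboa and Peled (2017) control the size of equal-weight quadratures by comparing the variation of a nonnegative polynomial with its integral. We borrow this comparison. *We use it to control all stable equilibria of a given flow, while those works establish that a good configuration exists.*

## 3 The Fixed Points of Data Forcing

We fix notation in §3.1 and identify the objective in §3.2. We treat two seeds in §3.3 and state the main theorem in §3.4.

### 3.1 Preliminaries

**Setup.** The conditioning signal is fixed. The student output $x^s=G_\theta(\xi)\in\mathbb R^d$ has law $q_\theta$ and Jacobian $J_\theta$. The seed $\xi$, the real video $x^{\rm real}$ and the noise $\epsilon\sim\mathcal N(0,I)$ are independent. The real video may be deterministic. Except in Proposition 2, laws have bounded support, and $G_\theta$ is $C^1$ in $\theta$ with $G_\theta$ and $J_\theta$ bounded locally uniformly in $\theta$.

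For $X\sim q$, let $q_r$ be the law of $X+\epsilon/\sqrt r$, and let $m_{q,r}$ be the conditional mean of $X$ given this observation. A *schedule* is a probability measure $w$ on a bounded set of SNRs $r>0$. With an exact fake score and a teacher denoiser $m_{T,r}$, define

$$
u_r=m_{q_\theta,r}(x^s+\epsilon/\sqrt r)-m_{T,r}(x^{\rm real}+\epsilon/\sqrt r),\qquad
g(\theta)=\int\mathbb E[J_\theta^\top u_r]\,w(dr).
$$

Thus $g$ is the DFD population gradient. The teacher need not be exact. We only require absolute convergence of its mean output,

$$
\tau=\int\mathbb E\,m_{T,r}(x^{\rm real}+\epsilon/\sqrt r)\,w(dr).
$$

**The cylinder model.** The student has $N$ equally likely outputs

$$
x_i=(\rho_i,\ell y_i)\in\mathcal C:=\mathbb R^p\times\ell S^{n-1},\qquad n\ge2 .
$$

We call $\rho_i$ the motion and $y_i$ the action. All of them are trained by the flow $\dot\theta=-Ng(\theta)$ on $(\mathbb R^p\times S^{n-1})^N$. Write $\nu_\theta=N^{-1}\sum_i\delta_{y_i}$ for the action law, $\tau=(\tau_\rho,\ell\zeta)$, and $M=\ell|\zeta|$. The model of Su et al. has $p=1$, $n=2$, $N=2$ and a single noise level.

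### 3.2 Observation: DFD Distills a Point Mass

Define

$$
\mathcal D(q'\|q)=\int\frac{\mathrm{KL}(q'_r\|q_r)}{r}\,w(dr),\qquad \Phi(q)=\mathcal D(q\|\delta_\tau),
$$

$$
V_q(x)=\int\frac1r\,\mathbb E\log\frac{dq_r}{d(\delta_\tau)_r}(x+\epsilon/\sqrt r)\,w(dr).
$$

Convexity of KL gives $\mathcal D(q'\|q)\le\frac12\mathbb E|X'-X|^2$ for every coupling of $q'$ and $q$. In particular $V_q(x)=\frac12|x-\tau|^2-\mathcal D(\delta_x\|q)$ is finite.

**Proposition 1 (Exact objective).** *For every schedule, $g(\theta)=\nabla_\theta\Phi(q_\theta)$. With $I$ denoting mutual information,*

$$
\Phi(q)=\tfrac12\mathbb E_q|X-\tau|^2-\int\frac{I(X;X+\epsilon/\sqrt r)}{r}\,w(dr).\tag{1}
$$

*Among laws on a nonempty compact set $K$, $\Phi$ has a unique minimizer. It is the only law $q$ supported on $\arg\min_KV_q$. It is a point mass if and only if the projection of $\tau$ onto the convex hull of $K$ belongs to $K$.*

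*Proof.* Splitting the logarithm of the density ratio gives (1), and also

$$
\Phi(q')-\Phi(q)=\int V_q\,d(q'-q)+\mathcal D(q'\|q).\tag{2}
$$

Tweedie's formula gives $\nabla V_q(x)=\int\mathbb E\,m_{q,r}(x+\epsilon/\sqrt r)\,w(dr)-\tau$. Since $\mathcal D(q_{\theta'}\|q_\theta)=O(|\theta'-\theta|^2)$, (2) yields $\nabla_\theta\Phi=\mathbb E[J_\theta^\top\nabla V_{q_\theta}(x^s)]$. This equals $g(\theta)$ by independence.

We need a finer bound when only part of the mass moves. Suppose $q'-q=h(\operatorname{law}X'-\operatorname{law}X)$, with all laws on $K$. Then

$$
\mathcal D(q'\|q)\le C_{K,w}\,h^2\,\mathbb E|X'-X|^2.\tag{3}
$$

To see this, take an independent $X''\sim q$ and put $a=X'-X''$ and $b=X-X''$. The inequality $\mathrm{KL}\le\chi^2$ and convexity of $(s,t)\mapsto s^2/t$ give

$$
\mathrm{KL}(q'_r\|q_r)\le h^2\,\mathbb E\big[e^{r|a|^2}-2e^{r\langle a,b\rangle}+e^{r|b|^2}\big]
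=h^2\,\mathbb E\sum_{i\ge1}\frac{r^i}{i!}|a^{\otimes i}-b^{\otimes i}|^2 .
$$

The sum is at most $Cr|a-b|^2$ because $a$, $b$ and $r$ are bounded. This proves (3).

A minimizer exists by weak compactness and lower semicontinuity. Applying (2) and (3) to $(1-h)q+h\delta_x$ as $h\downarrow0$ shows that it is supported on $\arg\min_KV_q$. Conversely, this support condition gives $\Phi(q')-\Phi(q)\ge\mathcal D(q'\|q)$, which is positive for $q'\ne q$.

Finally, $V_{\delta_a}(x)=\langle a-\tau,x\rangle+\text{const}$. So $\delta_a$ is optimal exactly when $\langle a-\tau,x-a\rangle\ge0$ for all $x\in K$. This inequality characterizes the projection. ∎

If the teacher is exact and the real video follows its law, then $\tau$ is the conditional data mean. For a student able to output that mean, collapse onto it is therefore optimal at *every* noise level. Su et al. obtain this pull toward the mean as a low-noise limit, with error bounds $4d/r$ and $2K_J\sqrt{d/r}$. The next result gives the best constants.

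**Proposition 2 (Sharp regression bounds).** *Suppose that the teacher is the exact denoiser for the law of $x^{\rm real}$, that second moments are finite, and that $\|J_\theta\|_{\rm op}\le K_J$. With $\delta=x^s-x^{\rm real}$,*

$$
\mathbb E|u_r-\delta|^2\le\frac dr,\qquad
\big|\mathbb E[J_\theta^\top u_r]-\mathbb E[J_\theta^\top\delta]\big|\le\frac{K_J}2\sqrt{\frac dr}.
$$

*Neither bound holds with a smaller universal constant.*

*Proof.* Let $P_S$ and $P_T$ be conditional expectation given the noised student output and the noised real video. Then $u_r-\delta=(P_T-P_S)\epsilon/\sqrt r$. An orthogonal projection $P$ on $L^2$ satisfies $\|P-\frac12\|=\frac12$. Hence $\|P_T-P_S\|\le1$, which gives the first bound.

Both $\epsilon$ and $P_T\epsilon$ are centered and independent of $\xi$. Therefore

$$
\mathbb E[u_r-\delta\mid\xi]=-r^{-1/2}\,\mathbb E[(P_S-\tfrac12)\epsilon\mid\xi].
$$

Its $L^2$ norm is at most $\frac12\sqrt{d/r}$, and the second bound follows.

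For a constant student and the teacher $\mathcal N(0,\lambda I)$, the first error is $d\lambda/(1+r\lambda)$, which tends to $d/r$ as $\lambda\to\infty$. For the second, take $\xi\sim\mathcal N(0,I)$ and $G_\theta(\xi)=\xi/\sqrt r+\theta\xi/|\xi|$ at $\theta=0$. Then $K_J=1$ and $P_S\epsilon=(\xi+\epsilon)/2$. The error is $\mathbb E|\xi|/(2\sqrt r)$, and $\mathbb E|\xi|/\sqrt d\to1$. ∎

### 3.3 Two Seeds: Global Convergence

The motion coordinates can be handled for all $N$ at once.

**Lemma 1 (Common motion).** *In the cylinder model, $\theta\mapsto\Phi(q_\theta)$ is $C^\infty$. The function $L=\frac1{2N}\sum_i|\rho_i-\tau_\rho|^2$ satisfies $\dot L<0$ whenever $L>0$, and $\dot L=0$ otherwise. Hence trajectories are bounded and $\rho_i\to\tau_\rho$.*

*Proof.* With $s=\sqrt r$, the KL divergence in $\Phi$ is a Gaussian expectation of log-sum-exp functions whose arguments are polynomial in $(s,x_1,\dots,x_N,\epsilon)$. It is smooth, even in $s$ and zero at $s=0$. Its quotient by $s^2$ is therefore smooth, and so is the integral against $w$.

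Let $Y$ be the noised student output. The tower property gives

$$
\dot L=-\int\mathbb E\,\big|\mathbb E[\rho-\tau_\rho\mid Y]\big|^2\,w(dr).
$$

If this vanishes, then $\sum_i(\rho_i-\tau_\rho)e^{-r|y-x_i|^2/2}\equiv0$ for some $r$. Gaussians with distinct centers are linearly independent, so $L=0$. Convergence follows from compactness of the sublevel sets of $L$. ∎

For $p=1$ and $n=N=2$, write the motions as $\bar\rho\pm v$ and the action angles as $\bar\varphi\pm a$. Let $\beta$ be the angle of $\zeta$, and put $\psi=\bar\varphi-\beta$. Proposition 3 of Su et al. computes the gradient at one noise level. Averaging their formula over $w$ gives

$$
\begin{aligned}
\dot{\bar\rho}&=\tau_\rho-\bar\rho,&\dot v&=-bv,\\
\dot\psi&=-\ell M\cos a\sin\psi,\qquad&\dot a&=\ell\sin a\,[\ell(1-b)\cos a-M\cos\psi].
\end{aligned}\tag{4}
$$

Here $b=\int B\big(r(v^2+\ell^2\sin^2a)\big)\,w(dr)$ and $B(\kappa)=\mathbb E\tanh(\kappa+\sqrt\kappa Z)$ with $Z\sim\mathcal N(0,1)$. The function $1-B$ is the minimum mean-square error of a symmetric binary input. Thus $B$ is increasing, $B(0)=0$, and $0<B<1$ on $(0,\infty)$.

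**Proposition 3 (Global convergence for two seeds).** *Let $0<M<\ell$. Let $a^*\in(0,\pi/2)$ be the unique solution of $(1-b)\cos a=M/\ell$ at $v=0$. From almost every initialization, the seeds converge exponentially to the two videos with motion $\tau_\rho$ and angles $\beta\pm a^*$. This holds in particular whenever $\sin a\ne0$ and $\cos a\cos\psi>0$ initially.*

*Proof.* On $[0,\pi/2]$, the function $(1-b)\cos a$ decreases strictly from $1$ to $0$, so $a^*$ is well defined. Every fixed point of (4) has $\bar\rho=\tau_\rho$ and $v=0$, and is of one of three types:

1. collapsed, with $\sin a=\sin\psi=0$;
2. antipodal, with $\cos a=\cos\psi=0$;
3. a labeling of the pair $\beta\pm a^*$.

Modulo $2\pi$ there are finitely many. A bounded gradient trajectory has a connected limit set of fixed points, so every trajectory converges.

Suppose that $\sin a\ne0$ initially, and hence at all times. Then

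$$
\tfrac{d}{dt}\log|\sin a|=\ell\cos a\,[\ell(1-b)\cos a-M\cos\psi].
$$

At a collapsed point the right side is at least $\ell(\ell-M)>0$. The trajectory therefore cannot converge to such a point.

At an antipodal point the linearization is block diagonal. It has entries $-1$ and $-b<0$, and a $(\psi,a)$ block of determinant $-\ell^2M^2$. This is a hyperbolic saddle, whose stable manifold has measure zero.

At the third type, the Hessian is diagonal with the positive entries $1$, $b$, $\ell M\cos a^*$ and $-\ell^2\sin a^*\,\partial_a[(1-b)\cos a]|_{a^*}$. Convergence to it is therefore exponential.

For the last claim, adding $\pi$ to both $\psi$ and $a$ leaves the seeds unchanged, so we may assume that both cosines start positive. While $\cos a>0$, we have $\frac d{dt}\cos\psi=\ell M\cos a\sin^2\psi\ge0$. At a first zero of $\cos a$ we would have $\frac d{dt}\cos a=\ell M\cos\psi>0$, which is impossible. So $\cos\psi$ never decreases, and the antipodal limit is excluded. ∎

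The explicit set contains the initialization $(0.01,0.02,0.01,0.02)$, from which Su et al. report convergence without proof.

### 3.4 Many Seeds: Harmonic Measure

Let $\sigma$ be the uniform law on $S^{n-1}$. For $|\zeta|<1$, the harmonic measure seen from $\zeta$ is

$$
\omega_\zeta(dy)=\frac{1-|\zeta|^2}{|y-\zeta|^n}\,\sigma(dy).
$$

It is the law of the point at which Brownian motion from $\zeta$ leaves the unit ball. We compare laws on the sphere by

$$
d_k(\nu,\omega)=\sup\Big\{\Big|\int f\,d(\nu-\omega)\Big|:\ f\text{ a polynomial of degree}\le k,\ |f|\le1\text{ on }S^{n-1}\Big\}.
$$

We call a fixed point *stable* if the Hessian of $\Phi$ in the action variables is positive semidefinite. This includes every local minimizer and every Lyapunov-stable equilibrium.

The exact flow cannot separate identical seeds, so a statement about all initializations needs some randomness. The *$\eta$-perturbed flow* follows the DFD flow. At each positive integer time, it moves each action independently to a uniform point in the spherical cap of radius $\eta$ around it.

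**Theorem 1 (Harmonic limit).** *Fix $n\ge2$, $k\ge1$ and $\mu\in[0,1)$. There is a constant $C=C(n,k,\mu)$ with the following property. For every schedule on which $r\ell^2\le R$ and every target with $|\zeta|\le\mu$, there is $N_0$ such that the following hold for all $N\ge N_0$.*

*(a) Every stable fixed point has $\rho_i=\tau_\rho$ for all $i$, and satisfies*

$$
d_k(\nu_\theta,\omega_\zeta)\le CR,\qquad \Phi(q_\theta)-\inf_{q\text{ on }\mathcal C}\Phi(q)\le C\ell^2R^k .
$$

*(b) For every initialization and every sufficiently small $\eta>0$, the $\eta$-perturbed flow almost surely has $\rho_i\to\tau_\rho$, and has $d_k(\nu_\theta,\omega_\zeta)\le C\sqrt R$ at all sufficiently large times.*

*(c) If $n=2$, then (a) and (b) hold for every*

$$
N>\pi\chi k,\qquad\text{where }\chi=\frac{1+\mu}{1-\mu},
$$

*whatever the schedule. For arc-length distance, every stable fixed point then satisfies $W_1(\nu_\theta,\omega_\zeta)\le\pi/(k+1)+CR$.*

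The proof is in Appendix A. If a low-order moment were wrong, a rescaling of $V_q$ would converge to a nonconstant polynomial of low degree. Stability forces the seeds onto its local minima and degenerate critical points, with few exceptions. We then construct a nonnegative polynomial that vanishes there, and whose integral gives a contradiction.

**Sharpness.** On the circle, the linear relation between $N$ and $k$ is optimal. The polynomial $\prod_i|y-y_i|^2$ has degree $N$ there and vanishes on the seeds, so no $N$-point law matches $\omega_\zeta$ to degree $N$.

Choosing the largest admissible $k$ in (c) gives

$$
\frac{\pi}{2\chi N}\le W_1(\nu_\theta,\omega_\zeta)\le\frac{\pi^2\chi}{N}+C_{N,\mu}R .
$$

The upper bound is trivial when no $k$ is admissible. The lower bound holds for every $N$-point law, because the points within distance $t$ of its support have harmonic measure at most $\chi Nt/\pi$. The order $R$ in (a) is also exact when $\zeta\ne0$ and $k\ge2$; see (10).

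## 4 Implications for Noise Routing

### 4.1 The Teacher with Two Dynamic Modes

The teacher of Su et al. has a static mode with motion $0$ and angle $0$. It also has two equally weighted dynamic modes with motion $D$ and angles $\pm\varphi_*$, where $0<\varphi_*<\pi/2$. The real video is one of the dynamic modes. They show that $\zeta\to(\cos\varphi_*,0)$ as $rD^2\to\infty$ and $r\ell^2\to0$, and that two seeds then approach the angles $\pm\varphi_*$.

Now let $N\to\infty$ as well, at any relative rate. Theorem 1(c), with any $\mu\in(\cos\varphi_*,1)$, shows that the action law of every stable fixed point converges to the wrapped Cauchy law with density

$$
\frac{\sin^2\varphi_*}{2\pi\,(1+\cos^2\varphi_*-2\cos\varphi_*\cos\varphi)} .
$$

This density has a single peak, at $\varphi=0$. For their value $\varphi_*=\pi/3$, it is three times as large there as at either dynamic mode.

The limit has the same mean action as the two dynamic modes, and hence the same total variance $\ell^2\sin^2\varphi_*$. It also has the same mean squared distance from the static video as the two-seed solution. These are the two quantities by which Su et al. assess their model. High-noise DFD thus restores both measures while producing a different distribution, and neither measure detects the difference.

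### 4.2 Limitations

We analyze the population DFD update with an exact fake score. The complete Routed Forcing update also contains a DMD term and runs for a short time, so our results do not contradict its measured gains. We report no experiments.

Theorem 1 concerns cylinders with freely trained outputs. Its constant $C$, and $N_0$ for $n\ge3$, come from compactness and are not explicit. For more than two seeds, the dynamical guarantee uses perturbations and gives no bound on the time required.

## 5 Conclusion

DFD is distribution matching against a point mass at the mean teacher output. With two seeds on a cylinder, it converges from almost every start to the fixed point of Su et al. With many seeds and high noise, every stable outcome is close to harmonic measure, so its shape is determined by that mean and by the student's output set. The corresponding law for other output sets, and for the full routed update, remains open.

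## Appendix A. Why Harmonic Measure Appears: Proof of Theorem 1

Lemma 2 expands the potential $V_q$ at high noise. Lemma 3 extracts the consequences of stability, and Lemma 4 constructs a test polynomial. Lemma 5 combines them to show that $V_q$ is almost constant, from which the theorem follows.

**Setup.** By Lemma 1, fixed points have $\rho_i=\tau_\rho$. By data processing, discarding the motion coordinates cannot increase $\Phi$, and it leaves $\Phi$ unchanged when $\rho=\tau_\rho$ almost surely. Rescaling by $1/\ell$ replaces $r$ by $r\ell^2$ and divides $\Phi$ by $\ell^2$.

We therefore work with laws $q$ on $S^{n-1}$, the target $\tau=\zeta$, and a schedule on $(0,R]$. Since $d_k\le2$ and $0\le\Phi\le2$, the bounds in the theorem are trivial when $R$ exceeds a fixed positive constant. In particular we may assume $R\le1$.

**Notation.** Put $s_j=\int r^{j-1}w(dr)$, so that $s_{j+1}\le Rs_j$. Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$, extended to measures by duality. Write $\omega=\omega_\tau$ and $e_j=\Pi_j(q-\omega)$. For a polynomial $f$ of degree at most $j$,

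$$
\int f\,d(q-\omega)=\sum_{i=1}^j\langle\Pi_if,e_i\rangle,\tag{5}
$$

where inner products and norms are those of $L^2(\sigma)$. Let $\|V\|_*=\|V-\Pi_0V\|_{C^2(S^{n-1})}$. Let $Z(V)$ be the set where the spherical gradient of $V$ vanishes and its spherical Hessian is positive semidefinite.

### A.1 The Potential at High Noise

**Lemma 2 (Expansion).** *For each $j\ge1$ there is $c_j>0$ such that the following hold, with constants depending only on $n$ and $j$.*

*(a) $V_q$ is within $O(s_{j+1})$, in $C^2(S^{n-1})$, of a polynomial of degree at most $j$.*

*(b) $\Pi_jV_q=s_j\big[c_je_j+O\big(R+\sum_{i<j}\|e_i\|\big)\big]$.*

*Proof.* Let $\Lambda_q(h)=\log\int e^{\langle h,x-\tau\rangle}q(dx)$ and $U_r(h)=\mathbb E\Lambda_q(h+\sqrt r\epsilon)$. Because $|x|=1$ on the support of $q$,

$$
V_q(x)=\int r^{-1}U_r(rx)\,w(dr)+\text{const}.\tag{6}
$$

Each derivative of $\Lambda_q$ of positive order is a cumulant of a law on the ball of radius $2$. It is therefore bounded uniformly in $h$, $q$ and $\tau$. The same holds for $U_r$. Since $\mathbb E\epsilon=0$, we also have $\nabla^jU_r(0)=\nabla^j\Lambda_q(0)+O(r)$.

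Let $K_j^q$ be the homogeneous term of degree $j$ in the Taylor series of $\Lambda_q$. Expanding $U_r$ in (6) to order $j$ gives

$$
V_q=(\text{a polynomial of degree}<j)+s_jK_j^q+O_{C^2}(s_{j+1}).
$$

This proves (a), and shows that $\Pi_jV_q=s_j[\Pi_jK_j^q+O(R)]$.

We claim that $\Pi_jK_j^\omega=0$. Let $\Gamma$ be the Green function of the unit ball. Green's formula states that $\int f\,d\omega=f(\tau)+\int\Gamma(\tau,y)\Delta f(y)\,dy$ for smooth $f$. Taking $f(y)=e^{\langle h,y-\tau\rangle}$ gives

$$
e^{\Lambda_\omega(h)}=1+|h|^2\int_{|y|<1}\Gamma(\tau,y)\,e^{\langle h,y-\tau\rangle}\,dy .
$$

Hence every $K_j^\omega$ is divisible by $|h|^2$. On the sphere it agrees with a polynomial of degree less than $j$, which proves the claim.

By the moment–cumulant relation, $K_j^q(h)-\frac1{j!}\int\langle h,x\rangle^jdq$ is a fixed polynomial in $h$, $\tau$ and the moments of $q$ of order less than $j$. Consequently, for $|h|=1$,

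$$
K_j^q(h)-K_j^\omega(h)=\frac1{j!}\int\langle h,x\rangle^j\,d(q-\omega)(x)+O\Big(\sum_{i<j}\|e_i\|\Big).
$$

By the Funk–Hecke formula, $\Pi_j$ maps the first term on the right to $c_je_j$. The constant $c_j$ is a positive multiple of the inner product of $t^j$ with the monic orthogonal polynomial of degree $j$ for the weight $(1-t^2)^{(n-3)/2}$. It is therefore positive, and (b) follows. ∎

We record two further facts. First, for fixed $w$ and $\tau$, weak convergence $q_m\to q$ implies $\|V_{q_m}-V_q\|_*\to0$. Indeed, the first two derivatives in (6) converge pointwise by dominated convergence, and the third derivatives are uniformly bounded.

Second, any two laws on the sphere satisfy

$$
s_j\|\Pi_j(q'-q)\|^2\le C_{n,j}\,\mathcal D(q'\|q).\tag{7}
$$

To prove this, let $H$ be a homogeneous harmonic polynomial of degree $j$ with $\|H\|=1$. By the mean value property, $f(y)=H(\sqrt r\,y)$ has mean $r^{j/2}\int H\,dq$ under $q_r$. Its second moment is bounded because $r\le1$. Cauchy–Schwarz gives

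$$
r^j\Big|\int H\,d(q'-q)\Big|^2\le2\int f^2\,d(q'_r+q_r)\cdot\int\big(\sqrt{q'_r}-\sqrt{q_r}\big)^2\le C\,\mathrm{KL}(q'_r\|q_r).
$$

Divide by $r$, integrate against $w$, and maximize over $H$.

### A.2 Consequences of Stability

Call a law $q$ *settled* if it is supported on $Z(V_q)$. By Proposition 1, the global minimizer $q^*$ on the sphere is settled.

**Lemma 3 (Stability).**

*(a) At a fixed point, every seed is a critical point of $V_q$. For fixed $w$ and $\tau$, every weak limit of stable fixed points with $N\to\infty$ is settled.*

*(b) If $n=2$ and two seeds of a stable fixed point coincide, then $V_q''\ge0$ at their common angle.*

*(c) A settled law is invariant under every rotation in $SO(n)$ that fixes $\tau$.*

*Proof.* (a) Move one seed from $x$ to a point $x_h$ at geodesic distance $h$. By (2) and (3), $\Phi$ changes by

$$
N^{-1}[V_q(x_h)-V_q(x)]+O(h^2/N^2).
$$

At a fixed point the spherical gradient of $V_q$ therefore vanishes at $x$. At a stable fixed point its Hessian there is at least $-C/N$. Each support point of a weak limit is a limit of seeds, and the potentials converge in $\|\cdot\|_*$. So the limit is settled.

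(b) In angle coordinates,

$$
\partial_i\Phi-\partial_j\Phi=\frac{\varphi_i-\varphi_j}{N}\int_0^1V_q''\big(\varphi_j+t(\varphi_i-\varphi_j)\big)\,dt .
$$

Applying $\partial_i-\partial_j$ at $\varphi_i=\varphi_j$ gives $(\partial_i-\partial_j)^2\Phi=2V_q''(\varphi_i)/N$. This is nonnegative by stability.

(c) Let $O_t$ be a one-parameter group of rotations fixing $\tau$. Then $\Phi(O_tq)=\Phi(q)$. Since $q$ is settled, $\int(V_q\circ O_t-V_q)\,dq\ge-C|t|^3$. Identity (2) now gives $\mathcal D(O_tq\|q)\le C|t|^3$.

By (7), $\|O_t\Pi_jq-\Pi_jq\|\le C'|t|^{3/2}$, where $C'$ may depend on $j$ and $w$. Rotations act isometrically, so splitting $t$ into $m$ equal steps improves the bound to $C'm|t/m|^{3/2}$. This tends to zero as $m\to\infty$. Hence every $\Pi_jq$ is invariant, and so is $q$. These one-parameter groups generate the stabilizer of $\tau$. ∎

### A.3 A Test Polynomial

**Lemma 4 (Test polynomial).** *Let $V$ be a nonconstant real trigonometric polynomial of degree at most $j$, and define*

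$$
P(\varphi)=\prod_{\alpha\in Z(V)}|e^{i\varphi}-e^{i\alpha}|^2 .
$$

*Then $\deg P\le\deg V$ and $\langle\Pi_jP,\Pi_jV\rangle\ge0$. Moreover,*

$$
\sum_{\varphi:\,V'(\varphi)=0}P(\varphi)\le\frac j2\int_0^{2\pi}P .
$$

*Proof.* The degree of $P$ is $m=|Z(V)|\ge1$. If $m<\deg V$, the first two claims are immediate. Suppose that $m\ge\deg V$.

As a rational function of $z=e^{i\varphi}$, the quotient $V'/P$ is finite at $0$ and at $\infty$. Its only possible poles are simple ones at the points $e^{i\alpha}$. Matching principal parts and applying Liouville's theorem gives

$$
\frac{V'(\varphi)}{P(\varphi)}=b_0+\sum_{\alpha\in Z(V)}a_\alpha\cot\frac{\varphi-\alpha}2,\qquad a_\alpha=\frac{V''(\alpha)}{P''(\alpha)}\ge0,
$$

with $b_0$ real. Each cotangent equals $i(z+e^{i\alpha})/(z-e^{i\alpha})$. Letting $z\to\infty$, and writing hats for Fourier coefficients, we obtain

$$
im\,\frac{\hat V(m)}{\hat P(m)}=b_0+i\sum_\alpha a_\alpha .
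$$

If $m>\deg V$, the left side is zero. Then $b_0$ and all $a_\alpha$ vanish, so $V$ is constant, a contradiction. Thus $m=\deg V$, and imaginary parts give $\operatorname{Re}\big(\hat V(m)/\hat P(m)\big)\ge0$. This is the claim about the inner product when $m=j$. When $m<j$, the inner product is zero.

For the last claim, cut the circle into arcs at the points of $Z(V)$. A critical point inside an arc is a strict local maximum. Each arc contains at most one, since two would have a point of $Z(V)$ between them.

As $P$ vanishes at both ends of an arc, its value inside is at most half its variation over the arc. The sum is therefore at most $\frac12\int|P'|$. Bernstein's inequality in $L^1$ states that $\int|P'|\le j\int|P|$ for degree at most $j$ (DeVore and Lorentz, 1993, Ch. 4). This completes the proof. ∎

### A.4 Stable Laws Have Flat Potentials

**Lemma 5 (Flatness).** *There are $R_0,C_0>0$, depending only on $n$, $k$ and $\mu$, such that*

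$$
\|V_q\|_*\le C_0s_{k+1}
$$

*whenever $R\le R_0$, $|\tau|\le\mu$, and one of the following holds:*

*(i) $q$ is settled;*

*(ii) $n=2$ and $q$ is a stable fixed point with $N>\pi\chi k$.*

*Proof.* Suppose not. Then there is a sequence $(q_m,w_m,\tau_m)$, all in case (i) or all in case (ii), with $R_m\to0$ and $A_m/s_{k+1}\to\infty$. Here $A_m=\|V_{q_m}\|_*$, and the numbers $s_i$ depend on $m$.

Pass to a subsequence with $q_m\to q$ and $\tau_m\to\tau$, so that $\omega_{\tau_m}\to\omega_\tau$. Let $e_i$ refer to the limit. Let $j$ be the least $i\le k$ with $e_i\ne0$, and put $j=k$ if there is none.

**The limiting polynomial.** Lemma 2(b) gives

$$
\Pi_jV_{q_m}=s_j\,(c_je_j+o(1)).
$$

If $e_j\ne0$, then $s_j/A_m$ is bounded, and so $s_{j+1}/A_m\to0$. If $e_j=0$, then $j=k$ and the same limit holds by assumption.

By Lemma 2(a), the functions $(V_{q_m}-\Pi_0V_{q_m})/A_m$ approach the finite-dimensional space of polynomials of degree at most $j$. Along a subsequence they converge in $C^2$ to a polynomial $V$ in that space. It is nonconstant because $\|V\|_*=1$. If $e_j\ne0$, then $\Pi_jV=\lambda e_j$ for some $\lambda\ge0$.

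Call a polynomial $P$ of degree at most $j$ *admissible* if $\langle\Pi_jP,\Pi_jV\rangle\ge0$, and if $\Pi_jP=0$ whenever $\Pi_jV=0$. Every admissible $P$ satisfies

$$
\int P\,dq\ge\int P\,d\omega .\tag{8}
$$

Indeed, by (5) the difference is $\langle\Pi_jP,e_j\rangle$. It vanishes if $e_j=0$ or $\Pi_jV=0$. Otherwise $\lambda>0$, and it equals $\lambda^{-1}\langle\Pi_jP,\Pi_jV\rangle\ge0$.

**The limiting support.** By $C^2$ convergence, $q$ is supported on critical points of $V$. In case (i) it is supported on $Z(V)$.

In case (ii), let $N_1$ be the least integer above $\pi\chi k$, and consider a critical point with $V''<0$. On a fixed open arc around it, $V_{q_m}''<0$ for large $m$. That arc contains at most one critical point of $V_{q_m}$, and by Lemma 3(b) this point carries at most one seed. Hence, in both cases, $q$ gives mass at most $1/N_1$ to each point outside $Z(V)$.

**The circle.** Let $n=2$. The polynomial $P$ of Lemma 4 is admissible, and it vanishes on $Z(V)$. The density of $\omega$ with respect to arc length is at least $1/(2\pi\chi)$. So (8) and Lemma 4 give

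$$
\frac1{2\pi\chi}\int_0^{2\pi}P\le\int P\,d\omega\le\int P\,dq\le\frac{j}{2N_1}\int_0^{2\pi}P .
$$

Thus $N_1\le\pi\chi j\le\pi\chi k$, a contradiction.

**Higher dimensions.** Let $n\ge3$, so that we are in case (i). We may rotate each member of the sequence at the outset so that $\tau_m$ lies on the first coordinate axis. By Lemma 3(c), each $V_{q_m}$ then depends only on the first coordinate $x^{(1)}$. Hence $V(x)=f(x^{(1)})$ for a nonconstant polynomial $f$ of degree at most $j$.

Apply Lemma 4 to $f(\cos\varphi)$. This function is even, so the resulting product has the form $h(\cos\varphi)$ for a polynomial $h$. The lemma gives $\deg h\le\deg f$. If both degrees equal $j$, it also shows that the leading coefficients have the same sign. Since $\Pi_j(x^{(1)})^j\ne0$, the polynomial $P(x)=h(x^{(1)})$ is admissible.

It is nonnegative on the sphere and not identically zero. It vanishes on $Z(V)$, as one sees by restricting $V$ to great circles through the poles. Therefore $\int P\,dq=0<\int P\,d\omega$, contradicting (8). ∎

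### A.5 Completion of the Proof

We may assume $R\le R_0$. For $N$ large enough, every stable fixed point satisfies

$$
\|V_q\|_*\le2C_0s_{k+1}.\tag{9}
$$

For $n=2$, Lemma 5 gives this for all $N>\pi\chi k$. For $n\ge3$, a sequence of violations with $N\to\infty$ would have a weak limit point. That limit is settled by Lemma 3(a), and by continuity of the potential it contradicts Lemma 5. The minimizer $q^*$ satisfies (9) as well.

**Part (a).** For $j\le k$ we have $s_{k+1}/s_j\le R$. Lemma 2(b) and (9) therefore give

$$
\|e_j\|\le C\Big(R+\sum_{i<j}\|e_i\|\Big).
$$

Induction on $j$ and (5) yield $d_k(q,\omega)\le CR$. The same argument applies to $q^*$. By (2),

$$
\Phi(q)-\Phi(q^*)\le\int V_q\,d(q-q^*)\le4C_0s_{k+1}\le4C_0R^k .
$$

**Part (b).** We return to the full parameter space, and write $E(\theta)=\Phi(q_\theta)/\ell^2$ for the rescaled objective. The perturbations do not change $L$. By Lemma 1, the process stays in the compact set $\mathcal X=\{L\le L(\theta_0)\}$, and $L\to0$.

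By Sard's theorem, $E$ has a regular value $c$ with

$$
\Phi(q^*)+4C_0s_{k+1}<c<\Phi(q^*)+5C_0s_{k+1}.
$$

Every stable fixed point has $E<c$ by part (a). Let $T$ be the time-one map of the flow. On the compact set $\mathcal X\cap\{E\le c\}$ we have $E\circ T<c$. For small $\eta$, the process therefore never leaves this set once it has entered.

To show that it enters, fix $\theta\in\mathcal X$. A step consists of applying $T$ and then moving each action by less than $\eta$. Let $\mathcal R$ be the closure of the set of states reachable from $\theta$ in finitely many steps. By continuity, $\mathcal R$ is closed under steps.

Let $\theta'$ minimize $E$ on $\mathcal R$. Since $T\theta'\in\mathcal R$, the point $\theta'$ is fixed. All small changes of its actions then lie in $\mathcal R$, so it is stable. Hence $E(\theta')<c$, and some finite sequence of steps leads from $\theta$ into the open set $\{E<c\}$.

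The same is true for nearby starting points and nearby perturbations. By compactness there are $m_0$ and $p_0>0$ such that, from every state of $\mathcal X$, the process enters $\{E<c\}$ within $m_0$ steps with probability at least $p_0$. By the Markov property it enters almost surely.

From then on, data processing gives $\Phi(\nu_\theta)\le c$ in the reduced problem. Identity (2) and the optimality condition for $q^*$ give $\mathcal D(\nu_\theta\|q^*)\le5C_0s_{k+1}$. By (7), $d_k(\nu_\theta,q^*)\le C\sqrt R$. Combining this with $d_k(q^*,\omega)\le CR$ proves (b).

**Part (c).** Only the Wasserstein bound remains. Favard's theorem states that a $1$-Lipschitz function on the circle is within $\pi/(2k+2)$, uniformly, of a trigonometric polynomial of degree at most $k$ (DeVore and Lorentz, 1993, Ch. 7). If the function vanishes at one point, that polynomial is bounded by $2\pi$. Kantorovich duality gives $W_1\le\pi/(k+1)+2\pi d_k$. ∎

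**The first-order error.** Let $k\ge2$, and let $\bar x$ be the mean of a law $q$ satisfying (9). Expand (6) to second order. The quadratic term is even, so applying $\Pi_1$ gives $\int\nabla U_r(0)\,w(dr)=O(s_3)$.

On the unit sphere, $\nabla\Delta\Lambda_q(0)=\mathbb E[|X-\bar x|^2(X-\bar x)]=-2\operatorname{Cov}(q)\bar x$. Hence

$$
\nabla U_r(0)=\bar x-\tau-r\operatorname{Cov}(q)\bar x+O(r^2).
$$

The mean of $\omega$ is $\tau$, and its covariance is $(1-|\tau|^2)I/n$ because $K_2^\omega$ is a multiple of $|h|^2$. Using $d_2(q,\omega)=O(R)$, we conclude that

$$
\bar x-\tau=s_2\Big[\frac{1-|\tau|^2}{n}\,\tau+O(R)\Big].\tag{10}
$$

For the single noise level $r=R$ we have $s_2=R$. So the order $R$ in Theorem 1(a) cannot be improved when $\zeta\ne0$.
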